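# How Many Labels Must a Sparse Explanation Read? Limits of Label-Wise LIME for Label Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A label distribution learning (LDL) model outputs $r$ description degrees that sum to one. Sparse explanations fitted label by label can lose this property, and LIMEFLDL restores it by treating all labels jointly. This paper asks how much joint treatment is necessary. We work with $f$ independent binary mask features, a fixed bandwidth and unlimited queries. The explanation of each label may read $t$ labels and use $k\ge16s$ features, and it must fit as well as the best explanation with $s$ features. Suppose that $r\ge3$, that $t=1$ or $t\le r/1000$, and that $f\ge Ck\ln^4r$. We prove that every such explainer, even a randomized and adaptive one, has worst-case normalization error
$$\Omega\big(\min\{1,\ \sqrt{\ln(r/t)}/\ln(k/s)\}\big).$$
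A tapered version of LIME attains the rate $\sqrt{\ln(r/t)}/\ln(k/s)$ when $t\le\sqrt r$ or $k/s\ge\ln^5r$. Thus, to guarantee a small error $\eta$ in every dimension, label-wise explainers need $s\exp(\Theta(\sqrt{\ln r}/\eta))$ features per label. Once half of the labels may be read, $O(s\ln^4r/\eta^8)$ features suffice.

## 1. Introduction

LDL describes an instance by a probability vector over labels (Geng, 2016). An explanation of an LDL model should predict a probability vector too. The simplest approach runs LIME (Ribeiro et al., 2016) once per label, a baseline called PULIME. Jia et al. (2025) observe that its predictions need not sum to one, and trace the negative KL divergences in their experiments to this defect. Their method, LIMEFLDL, selects features and fits coefficients for all labels together.

That comparison concerns two particular algorithms, and it leaves three questions. (1) Could a better label-wise algorithm remove the defect? (2) If not, how quickly can the defect decrease as explanations get longer? (3) Would it suffice for each label to consult a few related labels?

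We answer these questions through the *leak*, the root mean square amount by which the explained degrees fail to sum to one. Constant explanations have no leak, so some fidelity must be required. We require what PULIME offers with unlimited samples: each label is fitted as well as it can be with $s$ features. We then allow $k\ge16s$ features, in the hope that the extra ones absorb the leak.

The contributions are as follows. Constants depend only on the bandwidth.

- **A lower bound for all explainers.** Let $r\ge3$, let $t=1$ or $t\le r/1000$, and let $f\ge Ck\ln^4r$. Every explainer that reads $t$ labels per explanation leaks at least $c\min\{1,\sqrt{\ln(r/t)}/\ln(k/s)\}$ on some black box. Reading $\sqrt r$ labels therefore improves the optimal rate by only a constant factor once $\ln(k/s)\ge\sqrt{\ln r}$.
- **An explainer that attains it.** Tapering the LIME coefficients by rank gives leak $O(\sqrt{\ln(r/t)}/\ln(k/s))$ for these $t$, provided that $t\le\sqrt r$ or $k/s\ge\ln^5r$. For $t\ge r/2$, the leak decreases polynomially in $k/s$.
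- **The same law for nonnegativity.** For $s=1$, analogous bounds hold when the limit on features is replaced by a limit on how negative the explained degrees may be.

## 2. Related Works

**Explanations of several labels.** Sokol & Flach (2025) argue that separate LIME surrogates can give inconsistent accounts of different classes, and propose a joint tree surrogate. White (2026) fits a joint global surrogate for multi-label models. Jia et al. (2025) impose the label distribution constraints on a linear surrogate. Theory for LIME covers its large-sample limit (Garreau & von Luxburg, 2020), its convergence (Tan et al., 2023) and lower bounds on queries (Karakaya & Ercetin, 2026). We know of no earlier lower bound on the number of labels that an explainer must read. Ours holds with unlimited queries.

**Almost additive maps.** The logarithm in our rate has a classical source. Enflo et al. (1975) and Kalton & Peck (1979) constructed almost additive maps on Hilbert space whose distance from linear maps grows with the dimension. For the Kalton–Peck map the growth is logarithmic. Weighting a coordinate by the logarithm of its rank is an idea of Kalton (1988). See Cabello Sánchez & Castillo (2013) for background.

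We borrow the rank weighting and the method of telescoping across scales, and we do not claim the factor $1/\ln(k/s)$ for maps on vectors as new. The new content is the dependence on $r$ and $t$, and a lower bound against procedures that see entire label functions and choose adaptively which others to read.

We also use a form of Chang's inequality (see Impagliazzo et al., 2014), random codes in the manner of Wyner (1975), Riesz products, and direct-sum averaging as in Bar-Yossef et al. (2004). The versions needed are proved in the appendix.

## 3. Limits of Label-Wise Interpretability

### 3.1. Problem formulation

A perturbation of the explained instance is a mask $z\in\{0,1\}^f$. LIME draws masks uniformly and weights them by $\exp(-\|\mathbf 1-z\|^2/\sigma^2)$. With unlimited samples, this amounts to drawing independent bits with mean $p=1/(1+e^{-1/\sigma^2})$ (Tan et al., 2023). Squaring the weights only changes $p$.

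Fix $p\in[1/2,1)$ and put
$$q=1-p,\qquad \kappa=\frac1{4pq},\qquad \beta=\sqrt{p/q},\qquad x_i=\frac{z_i-p}{\sqrt{pq}}.$$
The $x_i$ are orthonormal and take the values $1/\beta$ and $-\beta$. Unmarked norms are Euclidean for vectors and $L_2$ for functions. Positive constants $c,C$ depend only on $p$.

A *black box* is a tuple $F=(F_1,\dots,F_r)$ of nonnegative functions of $z$ that sum to one. For a function $h$, let $\hat h=\mathbb E[hx]\in\mathbb R^f$. Its best affine fit is $\mathbb Eh+\langle\hat h,x\rangle$.

**Definition 3.1.** An explainer *reads $t$ labels* if it has the following form. There is one procedure for each label $j$, and all procedures share a random seed $\omega$. Procedure $j$ receives the whole function $F_j$. It may then read at most $t-1$ other functions $F_l$, chosen adaptively. It outputs $G_j=b_j+\langle a_j,x\rangle$. The *leak* of the explainer is
$$\sup_F\Big(\mathbb E_\omega\Big\|\sum_jG_j-1\Big\|^2\Big)^{1/2}.$$

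PULIME has $t=1$ and LIMEFLDL has $t=r$.

**Definition 3.2.** An explainer is *$k$-sparse* if every $a_j$ has at most $k$ nonzero entries. It is *$s$-faithful* if $\|F_j-G_j\|\le\|F_j-g\|$ for every affine $g$ that uses at most $s$ features. Both conditions must hold for all $F$, $j$ and $\omega$. We write $\Lambda$ for the infimum of the leak over $s$-faithful, $k$-sparse explainers that read $t$ labels.

By orthogonality, the output $b+\langle a,x\rangle$ for a label $h$ is $s$-faithful exactly when
$$(b-\mathbb Eh)^2+\|a-\hat h\|^2\le\min_{v\ s\text{-sparse}}\|v-\hat h\|^2.\tag{1}$$
In particular,
$$a=\hat h\ \text{ if }\hat h\text{ is }s\text{-sparse},\qquad \|a\|\le2\|\hat h\|,\qquad b\le\mathbb Eh+\|\hat h\|.\tag{2}$$

### 3.2. Main framework

The vectors $\hat F_j$ sum to zero, so LIME without feature selection has no leak. Selection creates a leak because different labels discard different features. Our explainer discards them gradually.

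For $1\le u<v$, define
$$w(\rho)=\min\Big\{1,\ \max\Big\{0,\ \frac{\ln(v/\rho)}{\ln(v/u)}\Big\}\Big\}.$$
Let $\operatorname{rank}_a(i)$ be the position of $|a_i|$ in decreasing order, with ties broken by index. The *taper* of a vector $a$ is
$$\mathcal T_{u,v}(a)_i=w(\operatorname{rank}_a(i))\,a_i.$$

For $t=1$, one may simply take $b_j=\mathbb EF_j$ and $a_j=\mathcal T_{s,k+1}(\hat F_j)$. For general $t$, labels share a taper within groups.

> **Algorithm 1: Grouped tapered LIME**
>
> **Input:** $F$, $t$, $s$ and $k\ge16s$. Put $y=k/s$, $u=s\sqrt y$ and $v=k/2$.
>
> 1. Split the labels into $\lceil r/t\rceil$ fixed groups of size at most $t$. For each group $\Gamma$, put $H_\Gamma=\sum_{j\in\Gamma}F_j$.
> 2. Let $I_j$ index the $s$ largest entries of $\hat F_j$ in absolute value.
> 3. Put $d^\Gamma_i=\sum_{j\in\Gamma:\,i\in I_j}|\hat F_{j,i}|$. Let $S_\Gamma$ index the $\lceil sy^{1/4}\rceil$ largest entries of $d^\Gamma$, or all entries if there are fewer.
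> 4. For $j\in\Gamma$, set $a_{j,i}=\hat F_{j,i}$ if $i\in I_j\cup S_\Gamma$. Otherwise set $a_{j,i}=w(\operatorname{rank}_{\hat H_\Gamma}(i))\,\hat F_{j,i}$.
>
> **Output:** $G_j=\mathbb EF_j+\langle a_j,x\rangle$.

### 3.3. Leak analysis

The proofs of all results in this section are in Appendix A.

**Theorem 3.3 (Upper bound).** *Let $k\ge16s$. Algorithm 1 is $s$-faithful and $k$-sparse, and it reads $t$ labels. Its leak is at most*
$$\frac{16\sqrt{\kappa\ln\lceil r/t\rceil}}{\ln(k/s)}+4\sqrt{\kappa\ln r}\,\Big(\frac sk\Big)^{1/8}.\tag{3}$$
*If $t\ge r/2$, the first term can be omitted. The simple taper for $t=1$ is also $s$-faithful and $k$-sparse, with leak at most $4\sqrt{\kappa\ln r}/\ln((k+1)/s)$.*

**Theorem 3.4 (Lower bound).** *Let $r\ge3$, and let $t=1$ or $t\le r/1000$. If $k\ge16s$ and $f\ge Ck\ln^4r$, then*
$$\Lambda\ge c\min\Big\{1,\ \frac{\sqrt{\ln(r/t)}}{\ln(k/s)}\Big\}.\tag{4}$$

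In this range, the second term of (3) is at most a constant times the first if $t\le\sqrt r$ or $k/s\ge\ln^5r$. If also $\ln(k/s)\ge\sqrt{\ln(r/t)}$, the two theorems give
$$\Lambda=\Theta\Big(\frac{\sqrt{\ln(r/t)}}{\ln(k/s)}\Big).$$

The lower bound has three steps. First, we place the nonzero labels at random, so that they rarely read one another. Second, we build label functions that depend only on a prescribed coefficient vector and whose sum is at most one at every mask. An explainer learns nothing from such a function beyond that vector. Third, we connect sparse vectors, which the explainer must keep, to spread vectors, which it cannot keep. The connection is a chain of $O(\ln(k/s))$ zero-sum relations. A code with $R$ labels lets us test many relations at once, with total squared norm of order $\ln R$.

### 3.4. Consequences for the label distribution constraints

**Corollary 3.5 (Explanation length).** *There is $\eta_0>0$, depending only on $p$, with the following property. For $0<\eta\le\eta_0$, let $k(\eta)$ be the least $k$ such that $\Lambda\le\eta$ for every $f$. If $r\ge3$, and $t=1$ or $t\le r/1000$, then*
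$$\frac{c\sqrt{\ln(r/t)}}\eta\le\ln\frac{k(\eta)}s\le\frac{C\sqrt{\ln(r/t)}}\eta+4\ln\ln r.$$
*If $r\ge2$ and $t\ge r/2$, then $k(\eta)\le Cs\ln^4r/\eta^8$.*

LIMEFLDL also constrains the explained degrees to be nonnegative. To relax this constraint, call an explainer *$B$-bounded* if $G_j(z)\ge-B\,\mathbb EF_j$ always holds.

**Theorem 3.6 (Negative degrees).** *Let $r,t$ be as in Theorem 3.4, let $B\ge2$, and let $f\ge CB^2\ln^4r$. Every $1$-faithful, $B$-bounded explainer that reads $t$ labels has leak at least*
$$c\min\{1,\ \sqrt{\ln(r/t)}/\ln B\},$$
*however many features it uses. Conversely, for any $r,t$ and $B\ge16\beta^2$, Algorithm 1 with $s=1$ and $k=\lfloor B/\beta^2\rfloor$ is $B$-bounded, so it achieves (3) with this $k$.*

## 4. Examples

### 4.1. Hard selection does not improve with length

Take two disjoint sets of $k$ features. Appendix A.3 constructs functions $\xi_1,\xi_2$ with values in $[-1,1]$ whose coefficient vectors are constant on these respective sets and zero elsewhere. Both vectors have norm $\gamma\ge\sqrt{pq}/2$. Put
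$$F_1=\frac{1+\xi_1}4,\qquad F_2=\frac{1+\xi_2}4,\qquad F_3=1-F_1-F_2.$$
Keeping the $k$ largest coefficients retains all those of $F_1$ and $F_2$, but only half of those of $F_3$. The leak is $\gamma/4$, whatever $k$ is.

### 4.2. Comparison of regimes

Table 1 combines this example with Corollary 3.5.

*Table 1. Features per label that guarantee a small leak $\eta$ for every $f$, with $r\ge3$.*

| Explainer | Labels read | Features per label |
|---|---|---|
| PULIME with top-$k$ selection | $1$ | no $k$ suffices |
| Best possible | $1$ | $s\exp(\Theta(\sqrt{\ln r}/\eta))$ |
| Best possible | $t\le r/1000$ | $s\exp(\Theta(\sqrt{\ln(r/t)}/\eta)+O(\ln\ln r))$ |
| Algorithm 1 | $t\ge r/2$ | $O(s\ln^4r/\eta^8)$ |

## 5. Conclusions

Among explainers that match the fidelity of PULIME, the joint treatment of labels proposed by Jia et al. (2025) can be reduced only by a constant factor without an exponential cost in length. Reading half of the labels gives length polynomial in $1/\eta$. Reading at most a thousandth of them forces length exponential in $1/\eta$.

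These are worst-case results with unoptimized constants, and the upper bound uses exact LIME coefficients. We do not claim that LIMEFLDL itself is $s$-faithful. We have not located the transition between $t=r/1000$ and $t=r/2$.

## A. Proofs

We use three standard inequalities of Hoeffding (1963).

- A centered variable $X$ in an interval of length $\ell$ satisfies $\mathbb Ee^{uX}\le e^{u^2\ell^2/8}$.
- For uniform signs $x$, we have $\Pr(|\langle a,x\rangle|>u)\le2e^{-u^2/(2\|a\|^2)}$.
- An average of $n$ independent variables in $[0,T]$ exceeds its mean by $1$ with probability at most $e^{-2n/T^2}$.

### A.1. Two inequalities

**Lemma A.1.** *Let $H_1,\dots,H_g\ge0$ sum to one, and let $m_l=\mathbb EH_l$. Omitting zero functions,*
$$\sum_l\frac{\|\hat H_l\|^2}{m_l}\le2\kappa\ln g\qquad\text{and}\qquad\sum_l\|\hat H_l\|\le\sqrt{2\kappa\ln g}.$$

*Proof.* Put $a=\hat H_l/m_l$. Jensen's inequality for the density $H_l/m_l$, together with $H_l\le1$, gives for every vector $u$
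$$e^{\langle u,a\rangle}\le\frac{\mathbb Ee^{\langle u,x\rangle}}{m_l}\le\frac{e^{\kappa\|u\|^2/2}}{m_l}.$$
Taking $u=a/\kappa$ gives $\|a\|^2\le2\kappa\ln(1/m_l)$. Sum with weights $m_l$ and use $\sum_lm_l\ln(1/m_l)\le\ln g$. The second claim follows by Cauchy–Schwarz. ∎

**Lemma A.2.** *Under the same assumptions,*
$$\Big\|\sum_l\mathcal T_{u,v}(\hat H_l)\Big\|\le\frac{4\sqrt{\kappa\ln g}}{\ln(v/u)}.$$
*For $g\le2$, the left side is zero.*

*Proof.* The last claim holds because the taper is odd and the $\hat H_l$ sum to zero.

Write $\ln_+=\max\{\ln,0\}$. Let $\rho$ rank nonnegative numbers $a_i$ in decreasing order, and let $\rho'$ be any permutation. Then
$$\sum_ia_i\ln_+^2(\rho_i/\rho'_i)\le2\sum_ia_i.\tag{5}$$
Indeed, $a$ is a nonnegative combination of indicators of sets $\{i:\rho_i\le n\}$. For such an indicator, the left side is at most $\sum_{j\le n}\ln^2(n/j)\le n\int_0^1\ln^2\theta\,d\theta=2n$.

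Let $X=\hat H_l/m_l$ with probability $m_l$. Then $\mathbb EX=0$, and by homogeneity the sum to be bounded is $\mathbb E\mathcal T_{u,v}(X)$. Let $\rho=\operatorname{rank}_X$, and let the deterministic permutation $\rho'$ rank the numbers $\mathbb EX_i^2$. Since $\mathbb EX_i=0$,
$$|\mathbb E\mathcal T_{u,v}(X)_i|=\big|\mathbb E[X_i(w(\rho_i)-w(\rho_i'))]\big|\le\frac{\mathbb E[|X_i|\ln_+(\rho_i/\rho'_i)]+\mathbb E[|X_i|\ln_+(\rho'_i/\rho_i)]}{\ln(v/u)}.$$

The squares of the first terms in the numerator sum to at most $\mathbb E\sum_iX_i^2\ln_+^2(\rho_i/\rho_i')$. By Cauchy–Schwarz, the squares of the second terms sum to at most $\mathbb E\sum_i(\mathbb EX_i^2)\ln_+^2(\rho_i'/\rho_i)$. By (5), each sum is at most $2\mathbb E\|X\|^2$, which is at most $4\kappa\ln g$ by Lemma A.1. The triangle inequality finishes the proof. ∎

### A.2. Proof of the upper bound

Both explainers keep the intercept and the $s$ largest coefficients of each label, and multiply the other coefficients by numbers in $[0,1]$. They therefore satisfy (1), and their leak on $F$ is $\|\sum_ja_j\|$. For the simple taper, sparsity is immediate and Lemma A.2 gives the bound.

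For Algorithm 1, put $n_1=\lceil sy^{1/4}\rceil\le2sy^{1/4}$. Since $y\ge16$, each support has size at most $s+n_1+k/2\le k$. Also $\ln(v/u)\ge\frac14\ln y$. By Lemma A.2, the norm of $\sum_\Gamma\mathcal T_{u,v}(\hat H_\Gamma)$ is at most the first term of (3), and it is zero when $t\ge r/2$.

It remains to bound $e^\Gamma=\sum_{j\in\Gamma}a_j-\mathcal T_{u,v}(\hat H_\Gamma)$.

- For $i\in S_\Gamma$, the entry $e_i^\Gamma$ vanishes unless $\operatorname{rank}_{\hat H_\Gamma}(i)>u$. Hence $|e_i^\Gamma|\le\|\hat H_\Gamma\|/\sqrt u$.
- For $i\notin S_\Gamma$, we have $|e_i^\Gamma|\le d_i^\Gamma\le\|d^\Gamma\|_1/n_1$. These entries have squared norm at most $\|d^\Gamma\|_1^2/n_1$.

Since $\|d^\Gamma\|_1\le\sqrt s\sum_{j\in\Gamma}\|\hat F_j\|$, we obtain
$$\|e^\Gamma\|\le\sqrt{\frac{n_1}u}\,\|\hat H_\Gamma\|+\frac{\|d^\Gamma\|_1}{\sqrt{n_1}}\le(\sqrt2+1)\,y^{-1/8}\sum_{j\in\Gamma}\|\hat F_j\|.$$
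Summing over groups and applying Lemma A.1 gives the second term of (3). This proves Theorem 3.3. ∎

### A.3. Reduction to a single rule

On the uniform cube $\{-1,1\}^n$, we again write $x$ for the coordinate vector and $\hat h=\mathbb E[hx]$. An *$(R,K,\varepsilon)$-rule* is a map $\Psi$ from functions $h:\{-1,1\}^n\to[0,1]$ to $\mathbb R^n$ with these properties.

- **(P1)** $\Psi(h)=\hat h$ whenever $\hat h$ has at most one nonzero entry.
- **(P2)** $\|\Psi(h)\|_1\le K(\|\hat h\|+\mathbb Eh)$.
- **(P3)** $\|\sum_{j=1}^R\Psi(h_j)\|\le\varepsilon$ whenever $\sum_jh_j=1$.

Since $\Psi(0)=0$, property (P3) also holds for fewer than $R$ functions.

**Lemma A.3.** *Let $r,t$ be as in Theorem 3.4. Suppose that an $s$-faithful explainer reads $t$ labels, has leak $\eta$, and always satisfies*
$$\|a_j\|_1\le K_0\sqrt s\,(\|\hat F_j\|+\mathbb EF_j).\tag{6}$$
*Then there is an $(R,K_0/\gamma,2\eta/\gamma)$-rule in dimension $\lfloor f/s\rfloor$, where $3\le R\le r$, $\ln R\ge c\ln(r/t)$ and $\sqrt{pq}/2\le\gamma\le1/2$.*

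*Proof.* **Step 1: isolating labels.** Fix the seed $\omega$. Run procedure $a$ on the function $h$, answering every read with the zero function. Let $X_a(h)$ be its coefficient vector and $V_a(h)$ the set of other labels it reads. This run occurs on a genuine black box, since $1-h$ can be placed on an unread label. So $X_a(h)$ satisfies (2) and (6).

Given $h_1+\dots+h_R=1$, place these functions on distinct, uniformly random labels $\pi(1),\dots,\pi(R)$, and put zero on the other labels. Call $\pi$ *clean* if $\pi(l)\notin V_{\pi(j)}(h_j)$ for all $l\ne j$. For clean $\pi$, label $\pi(j)$ outputs $X_{\pi(j)}(h_j)$, and the zero labels output zero by (2). The quantity
$$\ell_\omega(h_1,\dots,h_R)^2=\mathbb E_\pi\Big[\mathbf 1_{\rm clean}\Big\|\sum_jX_{\pi(j)}(h_j)\Big\|^2\Big]$$
therefore satisfies $\mathbb E_\omega\ell_\omega^2\le\eta^2$. With $\delta=(t-1)/(r-1)$, the probability that $\pi$ is not clean is at most $R(R-1)\delta$.

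We construct an average $\Psi_0(h)$ of the vectors $X_a(h)$, over labels and seeds, such that
$$\Big\|\sum_{j=1}^R\Psi_0(h_j)\Big\|\le2\eta\quad\text{whenever }\sum_jh_j=1.\tag{7}$$
If $t=1$, every placement is clean. We then take $R=r$ and the plain average, and (7) follows from Jensen's inequality.

If $t\ge2$, take $R=\lfloor(12\delta)^{-1/4}\rfloor$. Since $1/(r-1)\le\delta\le t/r\le1/1000$, we have $3\le R\le r$ and $\ln R\ge c\ln(r/t)$.

Consider placements $(a,a')$ of the pair $(h,1-h)$. By Markov's inequality, some value of $a'$ satisfies both
$$\Pr(\text{not clean}\mid a')\le6\delta,\qquad\mathbb E\big[\mathbf 1_{\rm clean}\|X_a(h)+X_{a'}(1-h)\|^2\ \big|\ a'\big]\le3\ell_\omega(h,1-h)^2.$$
Fix the least such $a'$. Let $A(h)$ be the set of $a\ne a'$ for which $(a,a')$ is clean. Let $\Psi_\omega(h)$ be the mean of $X_a(h)$ over $A(h)$, and put
$$Y_a(h)=\mathbf 1_{a\in A(h)}\,\big(X_a(h)-\Psi_\omega(h)\big).$$
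For $a$ uniform among all $r$ labels,
$$\Pr(a\notin A(h))\le7\delta,\qquad\mathbb EY_a(h)=0,\qquad\mathbb E\|Y_a(h)\|^2\le3\ell_\omega(h,1-h)^2.$$
The last bound holds because the mean minimizes the sum of squared distances.

Let $\mathcal E$ be the event that $\pi$ is clean and $\pi(j)\in A(h_j)$ for all $j$. Then $\Pr(\mathcal E^c)\le(R^2+6R)\delta\le3R^2\delta\le1/(4R^2)$. Since the $Y$'s have mean zero,
$$\Pr(\mathcal E)\sum_j\Psi_\omega(h_j)=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_jX_{\pi(j)}(h_j)\Big]+\sum_j\mathbb E\big[\mathbf 1_{\mathcal E^c}Y_{\pi(j)}(h_j)\big].$$
By Cauchy–Schwarz, the right side has norm at most
$$\ell_\omega(h_1,\dots,h_R)+\frac{\sqrt3}{2R}\sum_j\ell_\omega(h_j,1-h_j).$$
Put $\Psi_0=\mathbb E_\omega\Psi_\omega$. As $\Pr(\mathcal E)\ge35/36$ and $\frac{36}{35}(1+\frac{\sqrt3}2)<2$, we obtain (7).

In both cases, averaging preserves (6) and the identity $\Psi_0(h)=\hat h$ for $s$-sparse $\hat h$.

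**Step 2: grouping features.** Take $n=\lfloor f/s\rfloor$ disjoint sets of $s$ features. Let $u_1,\dots,u_n$ be their indicator vectors divided by $\sqrt s$. Put
$$Z_l=\langle u_l,x\rangle,\qquad\xi_l=\tfrac12(\operatorname{sign}Z_l-\mathbb E\operatorname{sign}Z_l).$$
The $\xi_l$ are independent, centered and bounded by one. By symmetry, $\hat\xi_l=\gamma u_l$ with $\gamma=\mathbb E|Z_l|/2\le1/2$. Since $\mathbb EZ_l^4\le\max\{3,\mathbb Ex_1^4\}\le1/(pq)$, Hölder's inequality gives $\mathbb E|Z_l|\ge(\mathbb EZ_l^4)^{-1/2}\ge\sqrt{pq}$.

Extend $h:\{-1,1\}^n\to[0,1]$ multilinearly, and put $h^*=h(\xi_1,\dots,\xi_n)$. The map $h\mapsto h^*$ is linear and preserves constants, means and the range $[0,1]$. Moreover, $\widehat{h^*}=\gamma\sum_l\hat h_lu_l$. Define
$$\Psi(h)_l=\langle\Psi_0(h^*),u_l\rangle/\gamma.$$
If $\hat h$ is $1$-sparse, then $\widehat{h^*}$ is $s$-sparse, which gives (P1). The bound $\|\Psi(h)\|_1\le\|\Psi_0(h^*)\|_1/(\gamma\sqrt s)$ gives (P2). Orthonormality of the $u_l$ and (7) give (P3). ∎

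The next two subsections prove the following statement.

**Proposition A.4.** *There are absolute constants $c,C>0$ such that, if $R\ge3$, $K\ge2$ and $n\ge CK^2\ln^4R$, every $(R,K,\varepsilon)$-rule satisfies*
$$\varepsilon\ge c\min\{1,\sqrt{\ln R}/\ln K\}.$$

### A.4. Turning vectors into labels

**Parameters.** Let $D_0$ be a sufficiently large absolute constant. We may assume that $\ln R\ge10D_0$. Indeed, applying (P3) to $(h,h',1-h-h')$ and to $(h+h',1-h-h')$ gives
$$\|\Psi(h+h')-\Psi(h)-\Psi(h')\|\le2\varepsilon\quad\text{whenever }h+h'\le1.$$
Merging functions one at a time shows that $\Psi$ is an $(R',K,2R'\varepsilon)$-rule for every $R'$. Taking $R'=\lceil e^{10D_0}\rceil$ when $R$ is smaller changes only the constants.

Put $D=\max\{D_0,\min\{\frac1{10}\ln R,\ \ln^2K\}\}$. Choose an integer $m\ge1$ such that $\tau=2^{-m}/8$ satisfies
$$\frac1{4000D}<\tau^2\le\frac1{1000D}.$$
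Let $L$ be the least integer with $2^L\ge8K\sqrt D/\tau$, and set
$$N=\Big\lfloor\frac D{4\tau^2}\Big\rfloor,\qquad J=m+L,\qquad T=e^{4D},\qquad M=6\lceil e^{9D}\rceil.$$
Then
$$\frac D8\le N\tau^2\le\frac D4,\qquad N\le1000D^2,\qquad M+1\le R,\qquad J=O(\ln K).$$
Also $N4^L=O(K^2D^4)$, so we can choose $N$ disjoint blocks of $4^L$ coordinates in the cube.

**Atoms and words.** We define classes $0,\dots,J$ of vectors in $\mathbb R^{4^L}$.

- For $0\le j\le m$, class $j$ consists of the vectors $\pm2^{-j}e_i/8$.
- For $0\le\ell\le L$, class $m+\ell$ consists of the vectors with entries $\pm\tau2^{-\ell}$ on an interval $\{i4^\ell+1,\dots,(i+1)4^\ell\}$, and zero elsewhere. All sign patterns are allowed.

The two descriptions of class $m$ agree. The vectors in class $j$ have norm $\alpha_j=\max\{2^{-j}/8,\tau\}$.

An *atom* is zero or a member of one of these classes. A *word* is a vector $\mathbf a=(a_1,\dots,a_N)$ with one atom in each block, zeros outside the blocks, and $\|\mathbf a\|^2\le D$.

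**The label function of a word.** Let $x_b$ denote block $b$ of $x$. Define
$$\lambda_a(x_b)=(1+\langle a,x_b\rangle)\,\mathbf 1\{|\langle a,x_b\rangle|\le1/5\},$$
$$W_{\mathbf a}=\min\Big\{T,\prod_b\lambda_{a_b}(x_b)\Big\},\qquad\Pi_{\mathbf a}=\prod_b(1+\langle a_b,x_b\rangle).$$
The product $\Pi_{\mathbf a}$ has mean one and coefficient vector $\mathbf a$. Furthermore,
$$\mathbb E\Pi_{\mathbf a}^4\le\prod_b(1+6\|a_b\|^2+3\|a_b\|^4)\le e^{7D}.$$

Let $\mathcal B$ be the event that $\Pi_{\mathbf a}>T$ or that some $|\langle a_b,x_b\rangle|>1/5$. The latter can happen only for atoms of norm $\tau$. Hence
$$\Pr(\mathcal B)\le e^{7D}T^{-4}+2Ne^{-1/(50\tau^2)}\le2e^{-9D}.$$
Since $|\Pi_{\mathbf a}-W_{\mathbf a}|\le|\Pi_{\mathbf a}|\mathbf 1_{\mathcal B}$, Cauchy–Schwarz gives $\|\Pi_{\mathbf a}-W_{\mathbf a}\|^4\le2e^{-2D}\le1$. Thus $\mathbb EW_{\mathbf a}\le2$, and $v=\mathbf a-\hat W_{\mathbf a}$ has norm at most one by Bessel's inequality.

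We correct this error with the Riesz product
$$Q_{\mathbf a}=\operatorname{Im}\prod_i(1+\sqrt{-1}\,v_ix_i).$$
It has mean zero and coefficient vector $v$, and $|Q_{\mathbf a}|\le e^{\|v\|^2/2}\le2$. Put
$$h_{\mathbf a}=\frac{W_{\mathbf a}+2+Q_{\mathbf a}}{9M},\qquad\Theta(\mathbf a)=9M\,\Psi(h_{\mathbf a}).$$
The function $h_{\mathbf a}$ depends only on the word and takes values in $[0,1]$. It satisfies $\hat h_{\mathbf a}=\mathbf a/(9M)$ and $\mathbb Eh_{\mathbf a}\le4/(9M)$. By (P2),
$$\|\Theta(\mathbf a)\|_1\le K(\sqrt D+4)\le2K\sqrt D.\tag{8}$$

The next lemma lets us fit $M$ of these functions into one black box.

**Lemma A.5.** *There is a multiset $\mathcal C\subset\mathbb Z_6^N$ of size $M$ with two properties. Each coordinate takes each value equally often. For every table $\lambda\in[0,6/5]^{N\times6}$ in which all rows but at most one have average at most one,*
$$\frac1M\sum_{y\in\mathcal C}\min\Big\{T,\prod_b\lambda_{b,y_b}\Big\}\le5.\tag{9}$$
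*Every translate of $\mathcal C$ has the same properties.*

*Proof.* Choose $M/6$ independent uniform elements of $\mathbb Z_6^N$. Include the six shifts of each by multiples of $(1,\dots,1)$. This gives the first property.

Round the entries of a table up to multiples of $1/N$, which can only increase the left side of (9). There are at most $(2N+1)^{6N}$ rounded tables. For each of them, the product at a uniform $y$ has mean at most $(6/5+1/N)(1+1/N)^{N-1}\le4$.

The left side of (9) is an average of $M/6$ independent variables in $[0,T]$, one for each set of shifts. It exceeds five with probability at most $e^{-M/(3T^2)}\le\exp(-2e^D)$. Since $6N\ln(2N+1)<2e^D$, a union bound shows that some $\mathcal C$ works for all tables. Translating $\mathcal C$ only permutes the entries within each row. ∎

**Lemma A.6.** *Let $(a_{b,o})$ be an $N\times6$ array of atoms with $\sum_b\max_o\|a_{b,o}\|^2\le D$. Suppose that every row sums to zero, except possibly one row that repeats a single atom of class $0$. Put $\mathbf a(y)=(a_{b,y_b})_b$. For uniform $y\in\mathbb Z_6^N$,*
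$$\|\mathbb E_y\Theta(\mathbf a(y))-\mathbb E_y\mathbf a(y)\|\le9\varepsilon.$$

*Proof.* Fix $x$ and consider the table $\lambda_{a_{b,o}}(x_b)$. Take a row whose atoms sum to zero. If none of its six indicators vanishes, its table entries sum to six. Otherwise they sum to at most $5\cdot\frac65=6$. So Lemma A.5 applies.

For every translate $\mathcal C'$ of $\mathcal C$, we therefore have at every $x$
$$\sum_{y\in\mathcal C'}h_{\mathbf a(y)}\le\frac{5+4}9=1.$$
Let $h_0$ be one minus this sum. The coordinates of $\mathcal C'$ are balanced, so $\hat h_0=-\frac19\mathbb E_y\mathbf a(y)$. This vector has at most one nonzero entry, and (P1) gives $\Psi(h_0)=\hat h_0$.

Applying (P3) to these $M+1\le R$ functions gives
$$\Big\|\frac1M\sum_{y\in\mathcal C'}\Theta(\mathbf a(y))-\mathbb E_y\mathbf a(y)\Big\|\le9\varepsilon.$$
Average over a uniformly random translate. ∎

### A.5. Proof of Proposition A.4

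We may assume that $\varepsilon\le1/288$.

**A random array.** Draw $N$ rows independently. A row has type $j\in\{1,\dots,J\}$ with probability
$$\nu_j=\frac{\tau^2}{J\alpha_{j-1}^2}\le\frac1J,$$
and it is zero with the remaining probability.

- For $j\le m$, draw $P$ uniformly from class $j-1$. The row is $(P/2,P/2,P/2,P/2,-P,-P)$.
- For $j>m$, draw $P$ uniformly from class $j$. Let $P^1,\dots,P^4$ be its restrictions to the four quarters of its interval. The row is $(2P^1,2P^2,2P^3,2P^4,-P,-P)$.

Every row sums to zero. In a row of type $j$, the largest norm is $\|P\|=\alpha_{j-1}$. The largest squared norm in a row thus has mean $\sum_j\nu_j\alpha_{j-1}^2=\tau^2$.

Let $\mathcal G_b$ be the event that these largest squared norms, over the rows other than $b$, sum to at most $D/2$. This event is independent of row $b$, and $\Pr(\mathcal G_b)\ge1/2$ by Markov's inequality. On $\mathcal G_b$, the norm condition of Lemma A.6 holds whatever atoms are put in row $b$.

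**Averaging out the other blocks.** For an atom $a$, form a word with $a$ in block $b$ and a uniformly chosen entry of each other row in its own block. Let $\varphi_b(a)$ be the expectation, conditional on $\mathcal G_b$, of block $b$ of $\Theta$ at this word. Define
$$\psi_{b,j}=\frac{\mathbb E\langle\varphi_b(a),a\rangle}{\alpha_j^2},\qquad a\text{ uniform in class }j.$$
This is the average fraction of a class-$j$ atom that the rule retains.

**The two ends of the chain.** Let $a$ be in class $0$. Apply Lemma A.6 with row $b$ constantly equal to $a$, and average over the other rows conditional on $\mathcal G_b$. This gives $\|\varphi_b(a)-a\|\le9\varepsilon$. As $\alpha_0=1/8$,
$$\psi_{b,0}\ge1-72\varepsilon\ge3/4.$$

An atom of class $J$ has entries of size $\tau2^{-L}$. By (8) and the choice of $L$,
$$\psi_{b,J}\le\frac{2K\sqrt D}{\tau2^L}\le1/4.$$

**One link of the chain.** Put $\bar\varphi_b=\frac16\sum_o\varphi_b(a_{b,o})$, and condition on row $b$ having type $j$.

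If $j\le m$, then $P/2$ is uniform in class $j$ and $-P$ is uniform in class $j-1$. Since $\alpha_j=\alpha_{j-1}/2$,
$$\mathbb E\langle\bar\varphi_b,P\rangle=\tfrac46\cdot2\alpha_j^2\psi_{b,j}-\tfrac26\alpha_{j-1}^2\psi_{b,j-1}=\tfrac13\alpha_{j-1}^2(\psi_{b,j}-\psi_{b,j-1}).$$

If $j>m$, then $a=2P^l$ with $l$ uniform in $\{1,2,3,4\}$ is uniform in class $j-1$. The signs on the other three quarters are independent of $a$ and symmetric, so $\mathbb E[P\mid a]=a/2$. Hence
$$\mathbb E\langle\bar\varphi_b,P\rangle=\tfrac46\cdot\tfrac12\tau^2\psi_{b,j-1}-\tfrac26\tau^2\psi_{b,j}=\tfrac13\alpha_{j-1}^2(\psi_{b,j-1}-\psi_{b,j}).$$

In both cases, Cauchy–Schwarz gives
$$\mathbb E\big[\|\bar\varphi_b\|^2\mid\text{type }j\big]\ge\tfrac19\alpha_{j-1}^2(\psi_{b,j}-\psi_{b,j-1})^2.$$
Summing with weights $\nu_j$,
$$\mathbb E\|\bar\varphi_b\|^2\ge\frac{\tau^2}{9J}\sum_{j=1}^J(\psi_{b,j}-\psi_{b,j-1})^2\ge\frac{\tau^2(\psi_{b,0}-\psi_{b,J})^2}{9J^2}\ge\frac{\tau^2}{36J^2}.\tag{10}$$

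**Adding the blocks.** Whenever the random array satisfies the norm condition of Lemma A.6, put $U=\mathbb E_y\Theta(\mathbf a(y))$. All rows sum to zero, so $\|U\|\le9\varepsilon$.

Let $U_b$ be block $b$ of $U$. Its expectation given row $b$ and $\mathcal G_b$ is $\bar\varphi_b$. Jensen's inequality and (10) now give
$$81\varepsilon^2\ge\sum_b\mathbb E\big[\mathbf 1_{\mathcal G_b}\|U_b\|^2\big]\ge\frac12\sum_b\mathbb E\|\bar\varphi_b\|^2\ge\frac{N\tau^2}{72J^2}\ge\frac D{576J^2}.$$
Thus $\varepsilon\ge\sqrt D/(216J)$. Finally, $J=O(\ln K)$ and $D\ge\min\{\frac1{10}\ln R,\ln^2K\}$. ∎

### A.6. Proofs of the remaining statements

*Proof of Theorem 3.4.* By (2), an $s$-faithful, $k$-sparse explainer satisfies $\|a_j\|_1\le2\sqrt k\,\|\hat F_j\|$. So (6) holds with $K_0=2\sqrt{k/s}$.

Lemma A.3 gives a rule with $K=K_0/\gamma\ge2$ and $\ln K\le C\ln(k/s)$. The assumption $f\ge Ck\ln^4r$ ensures the dimension condition of Proposition A.4. That proposition, with $\varepsilon=2\eta/\gamma$ and $\ln R\ge c\ln(r/t)$, gives (4). ∎

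*Proof of Corollary 3.5.* For the upper bounds, choose $k$ so that each term present in (3) is at most $\eta/2$. In the first case, the resulting term $O(1+\ln(1/\eta))$ in $\ln(k/s)$ is absorbed into $C\sqrt{\ln(r/t)}/\eta$.

For the lower bound, apply Theorem 3.4 with $k'=\max\{k(\eta),16s\}$ and sufficiently large $f$. If $\eta_0<c$, it gives $\ln(k'/s)\ge c\sqrt{\ln(r/t)}/\eta$. For small $\eta_0$ this exceeds $\ln16$, so $k'=k(\eta)$. ∎

*Proof of Theorem 3.6.* Each $x_i$ takes values of both signs and of magnitude at least $1/\beta$. Hence $\min_zG_j\le b_j-\|a_j\|_1/\beta$. By $B$-boundedness and (2),
$$\|a_j\|_1\le\beta(b_j+B\,\mathbb EF_j)\le\beta(B+1)(\|\hat F_j\|+\mathbb EF_j).$$
This is (6) with $s=1$ and $K_0=\beta(B+1)$. Lemma A.3 and Proposition A.4 give the lower bound.

Conversely, Algorithm 1 has at most $k$ nonzero coefficients per label, each of size at most $|\hat F_{j,i}|\le\beta\,\mathbb EF_j$. Since $|x_i|\le\beta$, we get $G_j\ge-k\beta^2\,\mathbb EF_j\ge-B\,\mathbb EF_j$. ∎
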